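# Minimax Regret Rates for Sparse Portfolio Selection with Transaction Cost in Bounded Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity and transaction costs are usually combined in one-period portfolio models, which do not say how much wealth can be guaranteed over many periods. We answer this question, up to constant factors in the regret, for randomized investors, a long known horizon $T$, price relatives in $[1/2,2]$ fixed in advance, and proportional cost rates $\gamma\le 1/20$. Suppose the investor may hold $K'$ of $m\ge 2K$ assets and competes with the best constant rebalanced portfolio of $K$ assets. For $K<K'<2K$, we show that the minimax expected regret has order

$$T^{1/3}+\sqrt{\frac{\gamma T}{\log(e+\gamma^3T)}},$$

uniformly in $\gamma$. Thus every fixed positive cost rate raises the regret from $T^{1/3}$ to $\sqrt{T/\log T}$. For fixed $K$, we also obtain the optimal dependence on $m$. This rate is the middle case of a classification. For arbitrary nested, downward closed constraints on the supports of the comparator and the investor, a combinatorial test decides whether the regret is at most logarithmic, has the order above, or has order $\sqrt T$.

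## 1. Introduction

An investor who trades often must limit both turnover and the number of positions. Transaction cost optimization (TCO) addresses the first requirement (Li et al., 2017), and sparse portfolio optimization addresses the second (Lai et al., 2018; Luo et al., 2020). Yao and Zhang (2026) combined them in a $K$-sparse TCO model and gave a linearly convergent algorithm for a penalized form of it. Their guarantees concern the problem solved in one period. The quantity of ultimate interest, cumulative wealth after costs, is assessed by experiment.

The standard guarantee for cumulative wealth is regret against constant rebalanced portfolios (CRPs). Without a limit on positions, the regret is logarithmic even with costs (Blum & Kalai, 1999). Without costs, it has order $\sqrt T$ when the investor and the comparator both hold $K$ assets (Ito et al., 2018). We ask how the two frictions interact, and in particular what an additional position is worth when trading is costly.

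There are three difficulties. First, a rule that reacts to every price movement can pay more in costs than it gains from diversification. Second, one asset imitates a rebalanced portfolio only for a limited time, and replacing it costs money. Third, CRPs are usually suboptimal under costs, so lower bounds need special markets in which they are hard to beat.

Under the assumptions stated in the abstract, our contributions are as follows.

- We determine the minimax regret for $K<K'<2K$, jointly in $T$, $\gamma$ and $m$, with constants depending only on $K$. Costs leave the order unchanged for $\gamma\le T^{-1/3}$. At any fixed positive rate, up to $K-1$ spare positions improve on $\sqrt T$ by only a factor $\sqrt{\log T}$. This is our main result.
- We classify all nested pairs of downward closed support constraints into three types, and determine the order of the regret for each. One algorithm, with a modification for the middle type, gives all the upper bounds.
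- We construct mean-reverting markets in which two CRPs are nearly optimal after costs, although their wealths fluctuate apart. These give the matching polynomial lower bounds.

Section 2 reviews related work. Section 3 states the classification and presents the algorithms and lower bounds. Section 4 treats cardinality constraints, and Section 5 concludes. The proofs are in Appendix A.

## 2. Related Works

### 2.1. Sparse Online Portfolio Selection

The closest work is that of Ito et al. (2018). For $K'=K$ and $\gamma=0$, they prove full-information upper and lower bounds of order $\sqrt T$, up to factors depending on $m$ and $K$. They also give a computational lower bound.

Saad and Blanchard (2023) show that averaging two sampled experts gives constant regret for bounded exp-concave losses. Related two-point combinations appear in Audibert (2007). Applied to the universal portfolios of Cover (1991), their result gives logarithmic regret with $2K$ positions when $\gamma=0$. We borrow the idea that diversification can pay for the variance term of exponential weights.

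Classifications of regret rates are known for partial monitoring (Bartók et al., 2014) and feedback graphs (Alon et al., 2015). There the classes arise from restricted feedback. Here every price is observed.

### 2.2. Transaction Cost Optimization

Let $\Delta_m$ be the simplex, $w_t\in\Delta_m$ the portfolio in period $t$, and $x_t$ the vector of price relatives. The portfolio drifts to $\hat w_t=w_t\circ x_t/(w_t^\top x_t)$, where $\circ$ is the coordinatewise product. As in Li et al. (2017), the cumulative wealth is

$$S_T=\prod_{t=1}^T\theta_{t-1}\,w_t^\top x_t,\qquad \theta_0=1,\qquad 1=\theta_t+\gamma\|\hat w_t-\theta_tw_{t+1}\|_1. \tag{1}$$

Blum and Kalai (1999) obtain logarithmic regret by dividing wealth among all CRPs. Xie et al. (2026) divide it among finitely many experts and net their trades. Such a fund holds every asset that any of its components holds.

We use several established tools: the low-switching coupling of Geulen et al. (2010), no-trade bands (Davis & Norman, 1990), Maurey's sampling (Pisier, 1981), and shadow prices (Jouini & Kallal, 1995; Kallsen & Muhle-Karbe, 2010). Our logarithmic lower bound adapts the normalized maximum likelihood argument of Ordentlich and Cover (1998).

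## 3. Minimax Regret for Sparse Transaction Cost Optimization

### 3.1. The Model and its Classification

Throughout, $\gamma\in[0,1/20]$, the horizon $T$ is known, and $x_1,\dots,x_T\in[1/2,2]^m$ are fixed in advance. The investor chooses $w_t$ from past prices and private randomness.

Let $\mathcal C\subseteq\mathcal L$ be families of subsets of $\{1,\dots,m\}$, closed under taking subsets, with $\mathcal C$ containing a nonempty set. The investor must satisfy $\operatorname{supp}w_t\in\mathcal L$. Write $S_T(w)$ for the wealth (1) of the CRP $w_t\equiv w$. The minimax regret is

$$R_T=\inf_{\text{investors}}\ \sup_{x_1,\dots,x_T}\Big[\max_{\operatorname{supp}w\in\mathcal C}\log S_T(w)-\mathbb E\log S_T\Big].$$

Let $K$ be the largest size of a member of $\mathcal C$, and let $N$ be the number of maximal members. Put

$$D=1+\log N,\qquad \Phi_\gamma(T)=T^{1/3}+\sqrt{\frac{\gamma T}{\log(e+\gamma^3T)}}.$$

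**Definition 3.1.** A set $A$ *hosts* a set $B$ if $A\cup\{i\}\in\mathcal L$ for every $i\in B$. The pair $(\mathcal C,\mathcal L)$ has

- *type I* if $A\cup B\in\mathcal L$ for all $A,B\in\mathcal C$;
- *type II* if it is not of type I, but of any two members of $\mathcal C$, at least one hosts the other;
- *type III* otherwise.

**Theorem 3.2.** *There are $c,C,T_0>0$, depending only on $(\mathcal C,\mathcal L)$, such that the following hold for all $T\ge T_0$ and $\gamma\in[0,1/20]$.*

*(i) For type I, $R_T\le C\log T$. If $K\ge2$, then also $R_T\ge c\log T$.*

*(ii) For type II, $c\,\Phi_\gamma(T)\le R_T\le C\,\Phi_\gamma(T)$.*

*(iii) For type III, $c\sqrt T\le R_T\le C\sqrt T$.*

Hosting is needed in only one direction. For example, let $\mathcal C$ have maximal sets $\{1,2\}$ and $\{3,4\}$. Adding $\{1,2,3\}$ and its subsets to form $\mathcal L$ gives type III. Adding $\{1,2,4\}$ and its subsets as well gives type II.

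Theorem 3.2 follows from Theorem 3.6 and Propositions 3.7–3.9 below.

### 3.2. The Host–Guest Algorithm

To each maximal member of $\mathcal C$ we attach an *expert*. It divides one unit of wealth uniformly among the CRPs supported in that set and runs them separately. Let $V_{j,t}$ be the value of expert $j$ after rebalancing at the end of period $t$, and let $r_{j,t}=\log(V_{j,t}/V_{j,t-1})$. The following lemma is a version of the bound of Blum and Kalai (1999).

**Lemma 3.3.** *We have $|r_{j,t}|\le\log2$, and*

$$\max_j\log V_{j,T}\ge\max_{\operatorname{supp}w\in\mathcal C}\log S_T(w)-(K-1)\log T-9.$$

An account *follows* an expert if it holds a multiple of that expert's holdings. Put $\varphi=(1-\gamma)/(1+\gamma)$ and $\tau=-\log\varphi$. One unit withdrawn from an account buys $\varphi$ units of any other portfolio, and we charge all transfers at this rate.

For each unordered pair of experts, fix one as host and the other as guest. For type II, choose them so that the host's set hosts the guest's set.

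---

**Algorithm 1** Host–guest algorithm

**Input:** $\varepsilon\in[0,1/2]$ and $\eta\in(0,1/32]$.

**Initialize:** $a_j=0$, $p_j=1/N$, $Z=1$. Independently draw $I\sim p$, $J\sim p$, and a bit $\zeta$ with $\Pr(\zeta=1)=1/(2-2\varepsilon)$.

**Target:** Let $H$ and $G$ be the host and guest of $\{I,J\}$. If $\zeta=1$, hold value $(1-\varepsilon)Ze^{a_H}$ following $H$ and value $\varepsilon Ze^{a_G}$ following $G$. If $\zeta=0$, hold only the value $Ze^{a_G}$ following $G$.

Start at the target. At the end of each period $t$:

1. Let each account make its expert's trade.
2. For a scalar $\mu$, put $y_j=a_j+r_{j,t}-\mu$, $\ a_j'=\max\{-1,\min\{1,y_j\}\}$, and $u_j=y_j-a_j'$. Choose $\mu=\mu_t\in[\min_jr_{j,t},\max_jr_{j,t}]$ so that $\sum_jp_je^{\eta u_j}=1$. Set $a\leftarrow a'$ and $p_j'=p_je^{\eta u_j}$.
3. Transfer money between the accounts to meet the target with the new $a$. This determines the new $Z$.
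4. Update $I$ and $J$ independently. An index equal to $j$ is kept with probability $\min\{1,e^{\eta u_j}\}$, and is otherwise redrawn proportionally to $(p'-p)^+$. Set $p\leftarrow p'$. If either index changed, *switch*: sell everything and reopen the accounts at the target, adjusting $Z$.

---

Movements inside the band $[-1,1]$ cause neither transfers nor switches. Only the overflow $u$ does, and the same overflow produces a rebalancing gain of order $\varepsilon$.

**Proposition 3.4.** *Algorithm 1 satisfies*

$$\mathbb E\log S_T\ge\max_j\log V_{j,T}-\frac{\log N}{\eta}-2-\frac{3T}{2}\Big(8\eta-\frac\varepsilon2\Big)^+.$$

### 3.3. Replacing the Guest by One Asset

For type II, the investor may be unable to hold both accounts. We therefore replace the guest account by one random asset with the correct expected holdings.

---

**Algorithm 2** Host–guest algorithm with one spare position

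**Input:** $\varepsilon>0$ and an integer $n\ge1$ with $6^n\varepsilon\le10^{-3}$.

Simulate Algorithm 1 with $\eta=\varepsilon/16$. If $\zeta=0$, follow it. Otherwise work in blocks, each ending after $n$ periods, at a switch, or at time $T$, whichever comes first.

1. *Open.* Exchange the guest account for one asset, drawn proportionally to the guest's holdings. Keep the ratio of the two account values unchanged.
2. *Imitate trades.* Suppose the guest trades from holdings $\hat h$ to $h$. Keep the current asset $i$ with probability $\min\{1,h_i/\hat h_i\}$. Otherwise move to an asset drawn proportionally to $(h-\hat h)^+$, multiplying the value by $\|(h-\hat h)^+\|_1/\|(\hat h-h)^+\|_1$. If this factor is zero, the position becomes empty.
3. *Imitate transfers.* When a simulated transfer multiplies the guest account by some factor, multiply the single position by the same factor. Settle with the host account.
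4. *Close.* Return to a multiple of the simulated holdings, and then perform the switch, if there is one.

---

All trades at one date are netted. During every period, the support therefore lies in the host's set together with one asset of the guest's set.

**Proposition 3.5.** *The expected log wealth of Algorithm 2 is smaller than that of Algorithm 1 by at most*

$$C\Big(1+\frac{\gamma\varepsilon T}{n}+36^n\varepsilon^2T\Big),$$

*where $C$ is an absolute constant.*

Short blocks incur replacement costs, while long blocks incur exponentially growing sampling error. Balancing the two produces the logarithm in $\Phi_\gamma$.

**Theorem 3.6.** *There is an absolute constant $C$ such that, for $T\ge D$,*

$$R_T\le(K-1)\log T+C\cdot\begin{cases}D&\text{for type I},\\ D\,\Phi_\gamma(T/D)&\text{for type II},\\ \sqrt{DT}&\text{for type III}.\end{cases}$$

### 3.4. Lower Bounds

The central lower bound uses two disjoint baskets. Each is perfectly hedged when held in full, but is volatile if any asset is missing. Their returns differ by a small random amount, which creates a gain from holding both. An investor who cannot hold both in full must keep correcting the size of the incomplete one. The market makes every such correction costly.

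**Proposition 3.7.** *If the pair is not of type I and $T\ge8$, then $R_T\ge\Phi_\gamma(T)/(700K)-\tau$.*

The remaining two bounds delimit this regime.

**Proposition 3.8.** *For type III, $R_T\ge cK^{-3/2}\sqrt T-\tau$, where $c>0$ is absolute.*

**Proposition 3.9.** *If $K\ge2$, then $R_T\ge\frac12\log T-5$ for every $\mathcal L$.*

## 4. Results for $K$-sparse Portfolios

Let $\mathcal C$ and $\mathcal L$ consist of all sets of size at most $K$ and $K'$, respectively, where $K\le K'$. In this case the dependence on the number of assets can also be determined.

**Theorem 4.1.** *Fix $K\ge2$. There is $C_K$ such that, for all $m\ge2K$, $T\ge C_K\log m$ and $\gamma\in[0,1/20]$, the regret $R_T$ lies within a factor $C_K$ of the second column below.*

| Positions | Order of $R_T$ | Fixed $m$, $\gamma=0$ | Fixed $m$, fixed $\gamma>0$ |
|---|---|---|---|
| $K'=K$ | $\sqrt{T\log m}$ | $\sqrt T$ | $\sqrt T$ |
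| $K<K'<2K$ | $(\log m)\,\Phi_\gamma(T/\log m)$ | $T^{1/3}$ | $\sqrt{T/\log T}$ |
| $K'\ge2K$ | $\log(mT)$ | $\log T$ | $\log T$ |

Randomization is necessary for sublinear regret whenever $K'<m$. Against a deterministic rule, give price relative $1$ to the assets held and $2$ to the others. Then $S_T\le1$, while some asset doubles in at least $T/m$ periods. This applies to every deterministic rule that outputs feasible points of the $K$-sparse TCO model of Yao and Zhang (2026), however accurately it solves that model.

## 5. Concluding Remarks

In bounded markets with $\gamma\le1/20$, transaction costs change the order of the regret only for constraints of type II. For cardinality constraints and a fixed positive cost rate, the exponent of $T$ stays at $1/2$ until the number of positions reaches $2K$, and then falls to zero.

The results concern expected regret. We make no claim about running time or empirical performance. High-probability bounds and the sharp dependence on $K$ remain open.

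## A. Theoretical Analysis

### A.1. Notation and Preliminaries

Let $h_t\in\mathbb R_+^m$ be the holdings, in money, at the start of period $t$. They become $\hat h_t=h_t\circ x_t$. The trade $d=h_{t+1}-\hat h_t$ is *feasible* if

$$\mathbf 1^\top d+\gamma\|d\|_1\le0.$$

Equality is the rule (1). Strict inequality discards money. Since $\theta+\gamma\|\hat w-\theta w\|_1$ increases in $\theta$, executing the same portfolios under (1) gives at least as much wealth. We may therefore allow all feasible trades. In particular, $S_T$ is at least the value left after any further trade at time $T$.

We use three immediate facts.

- **(F1)** Feasible trades form a convex cone. Accounts can thus be run separately, and trades at the same date can be added.
- **(F2)** Holdings of value $v$ can be exchanged for any portfolio of value $\varphi v$.
- **(F3)** Let $\xi=\mathbf 1-\gamma s$ with $s\in\{-1,0,1\}^m$. Then $\xi^\top d\le\mathbf 1^\top d+\gamma\|d\|_1$, with equality if $s_id_i=-|d_i|$ for all $i$.

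By (F3), no feasible trade increases the *shadow value* $\xi^\top h$. Note also that $\varphi>0.9$ and $\tau\le e^\tau-1<1/9$.

In the lower bounds, we put $\rho=1/5$ and $\lambda=\rho-\gamma\in[0.15,0.2]$. Each market uses a set $U$ that is a union of members of $\mathcal C$. Assets in $U$ have price relatives at least $0.7$, and all other assets have price relative $1/2$.

**Lemma A.1.** *In such a market, we may assume that the investor holds only assets in $U$.*

*Proof.* If the investor holds value $v$ outside $U$, hold instead $\varphi v$ in an asset of $U$ that is already held. If there is none, use any single asset of $U$. The support remains in $\mathcal L$. After the period, this position can be exchanged for value at least $0.7\varphi^2v\ge v/2$. By (F1) and (F2), the original strategy can be continued, and final wealth does not decrease. ∎

A lower bound on the expected regret in a random market is a lower bound on $R_T$. We also use the consequence of Hölder's inequality

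$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}. \tag{2}$$

### A.2. Proof of Lemma 3.3

In one period, including its final trade, the value of the CRP $w$ is multiplied by the root $R(w)$ of

$$\sum_iw_i\big(R-x_i+\gamma|R-x_i|\big)=0.$$

The left side has slope at least $1-\gamma$ in $R$, and the root lies in $[1/2,2]$. This proves the first claim.

For $R\in[1/2,2]$, each bracket has absolute value at most $\frac32(1+\gamma)$. Hence $|R(w)-R(w')|\le2\|w-w'\|_1$, and so $|\log R(w)-\log R(w')|\le4\|w-w'\|_1$.

Let $A\in\mathcal C$ be a maximal set containing $\operatorname{supp}w$, and let $\Delta_A$ be its simplex. The set $(1-1/T)w+\Delta_A/T$ has relative volume $T^{-(|A|-1)}$. Its members lose at most $8$ in log value against $w$ over $T$ periods. The final trade costs at most $\tau<1$. ∎

### A.3. Proof of Proposition 3.4

Fix a period. Below, $p$ denotes the weights before the update and $a$ the offsets after it. These, as well as $u$ and $\mu_t$, depend only on the prices.

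All $u_j$ are nonnegative when $\mu=\min_jr_{j,t}$, and nonpositive when $\mu=\max_jr_{j,t}$. Thus $\mu_t$ exists by continuity, and $|u_j|\le\log4<3/2$.

Put $P=\sum_jp_ju_j^+$ and $Q=\sum_jp_j(-u_j)^+$. From $\sum_jp_je^{\eta u_j}=1$ and $1+z\le e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$0\le Q-P\le\eta\sum_jp_ju_j^2\le3\eta Q. \tag{3}$$

Step 4 keeps $I$ and $J$ independent, each distributed according to the current weights. Each changes with probability $\sum_jp_j(1-e^{\eta u_j})^+\le\eta Q$.

**Transfers.** Suppose $\zeta=1$. After Step 1, the two values are $(1-\varepsilon)Ze^{\mu_t+a_H+u_H}$ and $\varepsilon Ze^{\mu_t+a_G+u_G}$. Put

$$z=a_G-a_H,\qquad \sigma=\operatorname{sign}(u_G-u_H),\qquad \psi(q)=\frac{\varepsilon e^q}{1-\varepsilon+\varepsilon e^q}.$$

Step 3 moves money out of the account with the larger overflow. Solving its linear budget equation gives

$$Z'=Ze^{\mu_t}\big(\pi e^{u_G}+(1-\pi)e^{u_H}\big),\qquad \pi=\psi(z-\sigma\tau).$$

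Thus $\log(Z'/Z)\ge\mu_t+\pi u_G+(1-\pi)u_H$. If $\zeta=0$, then $\log(Z'/Z)=\mu_t+u_G$. Averaging over $\zeta$ gives

$$\mathbb E_\zeta\log\frac{Z'}Z\ge\mu_t+\frac{u_I+u_J}2+\frac{(\pi-\varepsilon)(u_G-u_H)}{2(1-\varepsilon)}. \tag{4}$$

Both $a_j$ and $u_j$ are nondecreasing functions of $y_j$. Hence $z=\sigma|z|$ whenever $\sigma\ne0$. Since $\psi'=\psi(1-\psi)$, the value $\psi'(q)$ lies between $\varepsilon(1-\varepsilon)e^{-|q|}$ and $\varepsilon(1-\varepsilon)e^{|q|}$. For $\sigma\ne0$ and either sign of $|z|-\tau$, it follows that

$$\sigma(\pi-\varepsilon)=\int_0^{|z|-\tau}\psi'(\sigma q)\,dq\ge\varepsilon(1-\varepsilon)\big(1-e^{\tau-|z|}\big)\ge\varepsilon(1-\varepsilon)\Big(\frac25|z|-\frac19\Big).$$

The last step uses $|z|\le2$ and $e^\tau-1<1/9$. The last term of (4) is therefore at least

$$\frac\varepsilon2\Big[\frac25(a_I-a_J)(u_I-u_J)-\frac19|u_I-u_J|\Big].$$

Because $a_ju_j=|u_j|$ and $|a_j|\le1$,

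$$\mathbb E(a_I-a_J)(u_I-u_J)=2\operatorname{Cov}_p(a,u)\ge2\big[(P+Q)-(Q-P)\big]=4P.$$

Also $\mathbb E|u_I-u_J|\le4Q$, and $P\ge\frac{29}{32}Q$ by (3). The bracket thus has expectation at least $\frac85P-\frac49Q\ge Q$. By (3), the term $(u_I+u_J)/2$ has expectation at least $-3\eta Q$.

**Switches.** Total wealth always lies in $[Z/e,eZ]$. A switch therefore lowers $\log Z$ by at most $2+\tau<5/2$, and it occurs with probability at most $2\eta Q$. Altogether,

$$\mathbb E\log(Z_t/Z_{t-1})\ge\mu_t+(\varepsilon/2-8\eta)Q,\qquad 0\le Q\le3/2. \tag{5}$$

Finally, $p_{j,T}=N^{-1}\exp(\eta\sum_tu_{j,t})\le1$. Hence

$$\log V_{j,T}=\sum_t\mu_t+a_{j,T}+\sum_tu_{j,t}\le\sum_t\mu_t+1+\frac{\log N}\eta.$$

Sum (5) and use $\log S_T\ge\log Z_T-1$. ∎

### A.4. Proof of Proposition 3.5

Condition on $\zeta=1$ and on the paths of $I$ and $J$. The simulation is then deterministic. Consider a block starting at time $t_0$. Let $M_t$ and $Y_t$ be the simulated host and guest values after transfers, excluding any switch that ends the block. Put $W_t=M_t+Y_t$. The target gives $Y_t\le8\varepsilon M_t$.

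**Opening.** Sell the guest account into the host account, and buy the sampled asset from the host account. Both values are multiplied by

$$\Lambda_{t_0},\qquad\text{where }\ \Lambda_t=\frac{M_t+\varphi Y_t}{M_t+Y_t/\varphi}.$$

We have $-\log\Lambda_t\le(1/\varphi-\varphi)Y_t/M_t\le40\gamma\varepsilon$. By homogeneity, we now rescale the real account values to equal the simulated ones.

**Within the block.** The guest's trade is feasible, so the factor in Step 2 of Algorithm 2 is at most $\varphi$. The random trade is therefore feasible too. It sends expected holdings $\hat h$ to $\min\{h,\hat h\}+(h-\hat h)^+=h$. Price movements and Step 3 also preserve unbiasedness. The single position thus has value $\tilde Y_t=U_tY_t$, where

$$\mathbb EU_t=1,\qquad 0\le U_t\le4^{t-t_0}.$$

Let $f_t$ be the signed amount received by the simulated host in its transfer. The real host receives $U_tf_t$, so its value $\tilde M_t$ satisfies

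$$\tilde M_t-M_t=e^{r_{H,t}}(\tilde M_{t-1}-M_{t-1})+(U_t-1)f_t.$$

In particular, $\mathbb E\tilde M_t=M_t$.

We have $W_t\ge\varphi W_{t-1}/2\ge W_{t-1}/3$, and hence $|f_t|\le\max\{Y_t/\varphi,\,2Y_{t-1}\}\le48\varepsilon W_t$. The relative error $e_\ell=|\tilde M_t-M_t|/W_t$ at $t=t_0+\ell$ obeys

$$e_0=0,\qquad e_\ell\le6e_{\ell-1}+48\varepsilon\,4^\ell.$$

Thus $e_\ell\le96\varepsilon\,6^\ell$, and

$$|\tilde M_t-M_t|+|\tilde Y_t-Y_t|\le\Gamma W_t,\qquad \Gamma=104\varepsilon\,6^n\le0.104.$$

In particular, the real host account stays positive.

**Closing.** Sell the single asset into the host account and buy the guest portfolio. This gives the multiple

$$\Lambda'=\frac{\tilde M_t+\varphi\tilde Y_t}{M_t+Y_t/\varphi}$$

of the simulated holdings. Here $\mathbb E\Lambda'=\Lambda_t$ and $|\Lambda'/\Lambda_t-1|\le\Gamma/\varphi<1/2$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get $\mathbb E\log\Lambda'\ge\log\Lambda_t-2\Gamma^2$.

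Each block therefore loses at most $80\gamma\varepsilon+2\Gamma^2$ in expectation. There are at most $T$ blocks. Their expected number is also at most $T/n+1+\varepsilon T$, because the expected number of switches is at most $3\eta T\le\varepsilon T$. Summing proves the claim. ∎

### A.5. Proof of Theorem 3.6

For type I, use Algorithm 1 with $\varepsilon=1/2$ and $\eta=1/32$. Its support lies in a union of two members of $\mathcal C$. For type III, use $\varepsilon=0$ and $\eta=\sqrt{D/T}/32$, so that only one expert is held. Both bounds follow from Lemma 3.3 and Proposition 3.4.

For type II, put $q=\gamma^3T/D$ and run Algorithm 2 with

$$n=\Big\lceil\frac{\log(e+q)}{10}\Big\rceil,\qquad \varepsilon=\frac1{3000}\min\Big\{6^{-2n/3}\Big(\frac DT\Big)^{1/3},\ \sqrt{\frac{nD}{\gamma T}}\Big\}.$$

The second entry is read as $\infty$ when $\gamma=0$. Since $6^n\le6(e+q)\le24T/D$, we have $6^n\varepsilon\le10^{-3}$.

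By Lemma 3.3 and Propositions 3.4 and 3.5, the regret exceeds $(K-1)\log T$ by at most

$$O\Big(\frac D\varepsilon+\frac{\gamma\varepsilon T}n+36^n\varepsilon^2T\Big)=O\Big(6^{2n/3}D^{2/3}T^{1/3}+\sqrt{\frac{\gamma DT}n}\Big).$$

Finally,

$$6^{2n/3}=O\big((e+q)^{0.12}\big)=O\Big(1+\frac{q^{1/6}}{\sqrt{\log(e+q)}}\Big),\qquad q^{1/6}D^{2/3}T^{1/3}=\sqrt{\gamma DT}.$$

The bound is therefore $O(D\,\Phi_\gamma(T/D))$. ∎

### A.6. Proof of Proposition 3.7

Choose $A,B\in\mathcal C$ with $A\cup B\notin\mathcal L$. Replacing $B$ by $B\setminus A$, we may assume that they are disjoint. Both are nonempty. Take $U=A\cup B$, and put

$$\kappa=\max\Big\{T^{-1/3},\frac\gamma{\log(e+\gamma^3T)}\Big\}\le\frac12,\qquad \delta^2=\frac\kappa{30000K^2},\qquad y_0=\kappa e^{-\gamma/\kappa}.$$

Whichever entry defines $\kappa$, we have

$$T\kappa^3e^{-2\gamma/\kappa}\le1. \tag{6}$$

**The market.** A *fresh shock* is obtained by choosing $A$ or $B$ with equal probability. If the chosen set has size $k$, assign $\lfloor k/2\rfloor$ entries $+1$ and $\lfloor k/2\rfloor$ entries $-1$ to it uniformly at random. All other entries are zero.

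Let $s_0=0$. With probability $\gamma/\lambda\le1/3$, set $s_t=-s_{t-1}$. Otherwise let $s_t$ be a fresh shock. With independent fair signs $\omega_t$, define

$$\xi_t=\mathbf 1-\gamma s_t,\qquad x_{t,i}=e^{\pm\delta\omega_t}\Big(1+\frac{\rho s_{t,i}}{\xi_{t,i}}\Big),$$

where the sign is $+$ on $A$ and $-$ on $B$. These price relatives lie in $[0.7,2]$. Moreover,

$$\xi_{t,i}x_{t,i}=e^{\pm\delta\omega_t}(1+\lambda s_{t,i}),\qquad \mathbb E[\mathbf 1+\lambda s_t\mid\text{past}]=\xi_{t-1}. \tag{7}$$

The uniform CRP on either set sells where $s_{t,i}=1$ and buys where $s_{t,i}=-1$. The entries of $s_t$ sum to zero on each set, so (F3) shows that its value is multiplied by exactly $e^{\pm\delta\omega_t}$. By (2), the better of these two CRPs has expected log wealth at least

$$\delta\,\mathbb E\Big|\sum_t\omega_t\Big|\ge\delta\sqrt{T/3}. \tag{8}$$

**The potential.** Define $f$ on $[0,1]$ by $f(0)=0$, $f(y)=f(1-y)$, and

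$$f'(y)=\min\{\gamma,\ \kappa\max\{0,\log(\kappa/y)\}\}\qquad(0<y\le1/2).$$

Then $f$ is concave with Lipschitz derivative, $0\le f\le\gamma$, and $|f'|\le\gamma$. On $(y_0,\kappa)$ we have $f''(y)=-\kappa/y$. Second derivatives below are understood almost everywhere.

For $a,b\ge0$ with $a+b>0$, put

$$y=\frac b{a+b},\qquad \Psi(a,b)=(a+b)(1+f(y)),\qquad F=\log\Psi.$$

Both $\Psi$ and $F$ are symmetric and concave. Direct differentiation gives

$$\Psi_a=1+f-yf',\qquad \Psi_b=1+f+(1-y)f',\qquad \Psi_{bb}=\frac{(1-y)^2f''}{a+b}.$$

Concavity of $f$ implies $\Psi_a,\Psi_b\ge1$, and $|\Psi_b-\Psi_a|\le\gamma$. Furthermore,

$$-b^2F_{bb}\ge\frac{y^2\big(1+(1-y)^2|f''(y)|\big)}{(1+\gamma)^2}\ge\frac\kappa5(y-y_0)^+. \tag{9}$$

For the last inequality, use $y^2\ge\kappa y$ when $y\ge\kappa$, and $(1-y)^2\ge1/4$ when $y_0<y<\kappa$.

We evaluate $F$ at the shadow values of the investor's holdings in $A$ and in $B$.

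**Step 1: trading does not increase $F$.** The shock $s_t$ vanishes on at least one of the two sets, say $B$. A feasible trade $d$ changes the shadow values by $\Delta a$ and $\Delta b$, where

$$\Delta a+\Delta b=\mathbf 1^\top d-\gamma s_t^\top d\le-\gamma\sum_{i\in B}|d_i|\le-\gamma|\Delta b|.$$

By concavity, the change in $\Psi$ is at most $\Psi_a(\Delta a+\Delta b)+(\Psi_b-\Psi_a)\Delta b\le0$.

**Step 2: the gain from $\omega_t$.** Condition on the past and on the holdings $h=h_t$. Their shadow values under $\xi_{t-1}$ are $(a,b)$. Since $A\cup B\notin\mathcal L$, some asset of $U$ is missing. By symmetry, assume it lies in $B$, and put $y=b/(a+b)$.

After the period, the shadow values are $(e^{\delta\omega_t}\alpha,\,e^{-\delta\omega_t}\beta)$, where

$$\alpha=\sum_{i\in A}h_i(1+\lambda s_{t,i}),\qquad \beta=\sum_{i\in B}h_i(1+\lambda s_{t,i}).$$

By (7), $\mathbb E(\alpha,\beta)=(a,b)$. Each coordinate is between $3/4$ and $4/3$ times its mean.

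Let $g(z)=F(e^z\alpha,e^{-z}\beta)$ and $Y(z)=e^{-z}\beta/(e^z\alpha+e^{-z}\beta)$. Then $Y'=-2Y(1-Y)$. Using $f''\le0$ and $|f'|\le\gamma$, we get

$$g''\le4(1+\gamma)Y(1-Y).$$

For $|z|\le\delta$, we have $Y(z)\le e^{2\delta}Y(0)\le2e^{2\delta}y$. Therefore

$$\mathbb E_{\omega_t}F(e^{\delta\omega_t}\alpha,e^{-\delta\omega_t}\beta)\le F(\alpha,\beta)+6\delta^2y. \tag{10}$$

**Step 3: the loss from the missing asset.** Put $\alpha_0=\sum_{i\in A}h_i$ and $\beta_0=\sum_{i\in B}h_i$. Suppose $\beta_0>0$, so that $|B|\ge2$.

The event $E$ that $s_t$ is a fresh shock on $B$ has probability at least $1/3$. On $E$, we have $(\alpha,\beta)=(\alpha_0,\beta_0+\chi)$, where $\chi$ is symmetric and $|\chi|\le\beta_0/5$. The entries of the shock are exchangeable and sum to zero. With $\bar h=\beta_0/|B|$, this gives

$$\mathbb E[\chi^2\mid E]=\lambda^2\,\frac{2\lfloor|B|/2\rfloor}{|B|-1}\sum_{i\in B}(h_i-\bar h)^2\ge\lambda^2\bar h^2\ge\frac{\beta_0^2}{45K^2},$$

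because one $h_i$ is zero.

At every point $(\alpha_0,\beta')$ with $|\beta'-\beta_0|\le\beta_0/5$, the second coordinate has weight at least $y/2$. By (9), at these points

$$-F_{bb}\ge\frac{\kappa(y-2y_0)^+}{15\beta_0^2}.$$

Apply Taylor's formula on $E$, replacing $(\alpha,\beta)$ there by its conditional mean. Then apply Jensen's inequality to the resulting variable, whose mean is still $(a,b)$. We obtain

$$\mathbb EF(\alpha,\beta)\le F(a,b)-\frac{\kappa(y-2y_0)^+}{5000K^2}=F(a,b)-6\delta^2(y-2y_0)^+. \tag{11}$$

If $\beta_0=0$, then $y=0$ and (11) is just Jensen's inequality.

**Conclusion.** By Step 1, (10) and (11), the potential rises by at most $12\delta^2y_0$ per period in expectation. It starts at most at $\log(1+\gamma)$, and at the end $S_T\le e^F/(1-\gamma)$. Using (6),

$$\mathbb E\log S_T\le\tau+12T\delta^2\kappa e^{-\gamma/\kappa}\le\tau+0.07\,\delta\sqrt T.$$

Together with (8), this gives $R_T\ge\delta\sqrt T/2-\tau$. Since $\sqrt{\kappa T}\ge\Phi_\gamma(T)/2$, the claim follows. ∎

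### A.7. Proof of Proposition 3.8

There are $A,B\in\mathcal C$, $j\in A\setminus B$ and $i\in B\setminus A$ such that $A\cup\{i\}\notin\mathcal L$ and $B\cup\{j\}\notin\mathcal L$.

If $A$ or $B$ is a singleton, then $\{i,j\}\notin\mathcal L$. Take $U=\{i,j\}$, with price relatives $e^{\omega_t/10}$ and $e^{-\omega_t/10}$ for independent fair signs $\omega_t$. The investor holds one asset at a time, so $\mathbb E\log S_T\le0$. By (2), the better asset has expected log wealth at least $\sqrt{T/3}/10$.

Otherwise take $U=A\cup B$ and $U'=U\setminus\{i,j\}$. Let $w^A$ put weight $1/2$ on $j$ and spread the rest uniformly over $A\setminus\{j\}$. Define $w^B$ in the same way from $B$ and $i$. Put

$$z^l=2w^A_le_j+2w^B_le_i-e_l\quad(l\in U'),\qquad s=\sum_{l\in U'}z^l=e_i+e_j-\mathbf 1_{U'}.$$

All these vectors are orthogonal to both $w^A$ and $w^B$.

**The market.** Let $0<\delta\le1/20$, $\ \chi=(\gamma\delta-\delta^2)/(1-\delta^2)$, and $\sigma_0=0$. In each period, draw a vector $v_t$ and a sign $\sigma_t$ as follows.

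- (a) With probability $1/4$, $v_t$ is $2\delta e_i$ or $2\delta e_j$ with equal probability, and $\sigma_t$ is fair.
- (b) With probability $1/4$, $v_t=\rho z^l$ for a uniform $l\in U'$, and $\sigma_t$ is fair.
- (c) With probability $1/2$, $v_t=\rho s$, and $\sigma_t$ has mean $-(2\gamma\sigma_{t-1}+\chi/4)/\lambda\in[-0.7,0.7]$.

Set $\xi_t=\mathbf 1-\gamma\sigma_ts$ and $x_{t,l}=1+\sigma_tv_{t,l}/\xi_{t,l}$ on $U$. Then $\xi_t\circ x_t=\mathbf 1+\sigma_t(v_t-\gamma s)$.

Put $R^A_t=1+\sigma_tv_t^\top w^A$. In each case, $\sigma_ts_l(x_{t,l}-R^A_t)\ge0$ for all $l\in A$. By (F3), the CRP $w^A$ therefore grows by exactly $R_t^A$, including costs. The same holds for $w^B$ and the analogous $R_t^B$. Both have expected log growth $g=\frac1{16}\log(1-\delta^2)$.

Conditionally on $v_t=2\delta e_j$, the mean of $\xi_t\circ x_t/R^A_t$ is $\mathbf 1+\chi s+2\delta^2e_i/(1-\delta^2)$. In the other half of (a), and in (b), it is $\mathbf 1$. In (c), it is $\mathbf 1-(2\gamma\sigma_{t-1}+\chi/4)s$. Hence

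$$\mathbb E\Big[\frac{\xi_t\circ x_t}{R_t^A}\,\Big|\,\text{past}\Big]=\xi_{t-1}+\frac{\delta^2}{4(1-\delta^2)}\,e_i. \tag{12}$$

The same identity holds with $(B,j)$ in place of $(A,i)$.

**The investor's growth.** Normalize the holdings by $\xi_{t-1}^\top h=1$, and let $R=h^\top(\xi_t\circ x_t)$. We show that $\mathbb E\log R\le g$ for a suitable $\delta$. If $h_i=0$ or $h_j=0$, this follows from (12) and Jensen's inequality.

Otherwise, $h$ omits some $l\in A\setminus\{j\}$ and some $l'\in B\setminus\{i\}$. In cases (b) and (c), we have $R^A_t=1$ and $R=\mathbf 1^\top h+\sigma_th^\top(v_t-\gamma s)$. There are two possibilities.

- Suppose $|h^\top s|\ge1/(10K)$. Then case (c) gives two values of $R$ that differ by at least $0.03/K$. Each has probability at least $0.075$.
- Suppose $|h^\top s|<1/(10K)$. Then $h_i+h_j=(\mathbf 1^\top h+h^\top s)/2\ge0.42$. If $h_j\ge0.21$, then $h^\top z^l\ge0.21/K$, and so $h^\top(\rho z^l-\gamma s)\ge0.03/K$. If $h_i\ge0.21$, use $l'$ instead. Thus case (b) gives two values of $R$ that differ by at least $0.06/K$. Each has probability at least $1/(16K)$.

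In both cases, $X=R/R^A_t\in[1/2,2]$ has variance at least $c_1K^{-3}$ for an absolute $c_1>0$. Therefore

$$\mathbb E\log X\le\log\mathbb EX-\tfrac18\operatorname{Var}X\le\delta^2-\tfrac18c_1K^{-3}.$$

This is nonpositive for $\delta=c_2K^{-3/2}$ with a small absolute $c_2>0$.

By (F3), we conclude that $\mathbb E\log S_T\le Tg+\tau$. The variables $\log(R^A_t/R^B_t)$ are independent and symmetric. They are bounded by $2\delta$ and have variance at least $\delta^2/5$. By (2), the better CRP has expected log wealth at least

$$Tg+\tfrac12\,\mathbb E\Big|\sum_t\log(R^A_t/R^B_t)\Big|\ge Tg+c_3\delta\sqrt T$$

for an absolute $c_3>0$. ∎

### A.8. Proof of Proposition 3.9

Take $U\in\mathcal C$ of size two, and let $s=(1,-1)$. For a sequence of signs $\sigma_t$, with $\sigma_0=0$, put $\xi_t=\mathbf 1-\gamma\sigma_ts$ and $x_{t,l}=1+\rho\sigma_ts_l/\xi_{t,l}$. By (F3), the CRP $w^\beta=(\mathbf 1+\beta s)/2$, with $|\beta|\le1/2$, has final shadow value

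$$L_\beta=\prod_{t=1}^T\frac{1+\lambda\sigma_t\beta}{1-\gamma\sigma_{t-1}\beta}.$$

Let $\mathbb Q$ be the law under which $\sigma_t$ has conditional mean $-\gamma\sigma_{t-1}/\lambda$. Then $\mathbb P_\beta=L_\beta\mathbb Q$ is a probability law. The investor's shadow value is a $\mathbb Q$-supermartingale, so $\mathbb E_{\mathbb Q}\mathbb ES_T\le1/(1-\gamma)$.

If the regret is at most $R$ on every sequence, Jensen's inequality gives $\mathbb ES_T\ge e^{-R}\max_\beta L_\beta/(1+\gamma)$. Therefore

$$e^R\ge\varphi\sum_\sigma\max_\beta\mathbb P_\beta(\sigma).$$

Under $\mathbb P_\beta$, the variables $(1-\gamma\sigma_{t-1}\beta)\sigma_t+\gamma\sigma_{t-1}/\lambda-\lambda\beta$ are martingale differences with conditional variance below $2$. Their sum is $X-\beta Y$, where

$$X=\sum_t(\sigma_t+\gamma\sigma_{t-1}/\lambda),\qquad Y=\sum_t(\lambda+\gamma\sigma_{t-1}\sigma_t)\ge T/10.$$

By Chebyshev's inequality, $\mathbb P_\beta(|X/Y-\beta|\le20/\sqrt T)\ge1/2$. These events are disjoint on a grid of spacing $41/\sqrt T$, which has at least $\sqrt T/41$ points in $[-1/2,1/2]$. Hence $e^R\ge\varphi\sqrt T/82$, which proves the claim. ∎

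### A.9. Proof of Theorem 4.1

The three rows have types III, II and I, respectively. Since $N=\binom mK$, the quantity $D$ is within a factor depending only on $K$ of $\log m$. Also, $\Phi_\gamma$ changes by a bounded factor when its argument does. The upper bounds thus follow from Theorem 3.6.

For the first two lower bounds, put $L=\lfloor\log_2(m/K)\rfloor\ge1$. Use $K2^L$ assets, indexed by $(g,q)\in\{A,B\}^L\times\{1,\dots,K\}$, and apply Lemma A.1 to the others. Form $L$ segments of length $\lfloor T/L\rfloor$. In any remaining periods, give the indexed assets price relative $1$.

In each segment, run an independent copy of the market of A.7 (first row) or A.6 (second row), with disjoint sets $A$ and $B$ of size $K$. For A.7, list $j$ and $i$ first in their sets. During segment $\ell$, asset $(g,q)$ copies the $q$-th asset of the set $g_\ell$.

Adding the investor's holdings over copies of each asset preserves feasibility and $K'$-sparsity. The bound on the investor's expected log growth therefore applies in every segment. In hindsight, some $g$ selects the better set in every segment, and the corresponding portfolio is one $K$-sparse CRP. The regrets add, giving respectively

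$$R_T\ge L\big(c_K\sqrt{\lfloor T/L\rfloor}-\tau\big)\qquad\text{and}\qquad R_T\ge L\big(c_K\Phi_\gamma(\lfloor T/L\rfloor)-\tau\big).$$

For $T\ge C_K\log m$, the terms involving $\tau$ are absorbed.

For the third row, Proposition 3.9 gives the $\log T$ term. For the $\log m$ term, put $L'=\lfloor\log_2m\rfloor$, index $2^{L'}$ assets by $g\in\{\pm1\}^{L'}$, and draw independent fair signs $\omega_t$. In period $t\le L'$, asset $g$ has price relative $2$ if $g_t=\omega_t$, and every other asset has price relative $1/2$. Afterwards, all price relatives are $1$. One asset reaches wealth $2^{L'}$, while $\mathbb E\log S_T\le L'\log(5/4)$. Hence $R_T\ge L'\log(8/5)$, and the two bounds together give order $\log(mT)$. ∎
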